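# HOW SMOOTH IS TOO SMOOTH? PRE-SMOOTHED CROSS-VALIDATION AND QUASI-ANALYTICITY

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: Kernel density estimation, likelihood cross-validation, superkernel, Denjoy–Carleman theorem, optimal rates

AMS Subject Classifications: Primary 62G07, Secondary 62G20, 26E10

## ABSTRACT

Marron's optimality theorem for pre-smoothed, split-sample cross-validation requires a density that is "not too smooth". This paper finds how far a fixed kernel and a fixed pre-smoothing function can push that restriction back. Kernels are assumed even and Lipschitz, with $K$ and $K'$ of order $u^{-2}$. Let $1/N_n$ be the largest bandwidth searched, where $N_n\ge\log n$ grows regularly. If $\sum 1/(nN_n)<\infty$, one choice makes the method asymptotically optimal over its search range for every bounded density that is continuous and positive near the interval of interest. If the series diverges, every choice has error at least $n^{-\epsilon}$, along a subsequence, at some infinitely differentiable density. In that case every kernel also misses the rate $N_n/n$ at some entire density, even with the best bandwidth for each sample. Consequently, fixed kernels attain the minimax rate over a regular local Denjoy–Carleman class exactly when the class is not quasi-analytic, and pre-smoothed cross-validation then attains it.

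## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a sample from a density $f$, which is to be estimated on a bounded interval by

$$\hat f_h(x)=\frac1n\sum_{i=1}^n K_h(x-X_i),\qquad K_h(x)=\frac1hK\Big(\frac xh\Big).$$

Habbema, Hermans and van den Broek (1974) chose $h$ by maximizing a cross-validated likelihood. Observations where $f$ is small can dominate that criterion, and Hall (1982) found that discarding those outside an interval creates an endpoint effect; see also van Es (1991). Marron (c. 1982) therefore retained each validation point $y$ with probability $q(y)$, where $q$ is smooth and compactly supported. For a kernel of order $k$, his optimality theorem assumes that the integrated squared bias $s_f(h)$ satisfies

$$h^{-k}s_f(h)\to\infty\quad\text{as }h\to0. \tag{1.1}$$

Later work avoided (1.1) by changing the criterion. Stone (1984) treated least squares cross-validation, and Marron (1985) corrected the likelihood for the mass of the estimate. This leaves a question which seems not to have been raised. If $K$ and $q$ are chosen as well as possible, how smooth is too smooth?

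The answer found here is "quasi-analytic". Moreover, the same boundary limits the kernel estimator itself, whatever rule selects the bandwidth.

The second fact contrasts with the theory of superkernels, whose Fourier transforms equal 1 near the origin (Devroye 1992; Politis and Romano 1999). Under global Fourier assumptions, one superkernel gives the usual rates for Sobolev, Gevrey and analytic densities, including $(\log n)/n$ for the last (Chacón, Montanero and Nogales 2007, theorem 5). Under local assumptions it will be seen that no fixed kernel satisfying (3.1) below attains even $\log n\,\log\log n/n$ for all analytic densities.

Earlier lower bounds for convolution kernels come from a boundary of the support (Bertin, El Kolei and Klutchnikoff 2018) or from specially constructed heavy tails (Skorski 2019). Neither is needed here. The closest idea is in numerical analysis, where filters of growing order are used to recover exponential accuracy for piecewise analytic functions (Tadmor and Tanner 2005).

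Section 2 explains the origin of (1.1). Section 3 defines the selector, and section 4 introduces a scale of smoothness. The theorems are in section 5, remarks are in section 6, and the proofs occupy sections 7–10.

## 2. THE SOURCE OF THE RESTRICTION

Write $T_h\psi=K_h*\psi-\psi$. Apart from sampling error and a term free of $h$, the pre-smoothed log likelihood per observation is

$$G_h(f)=\int qf\log\Big(1+\frac{T_hf}{f}\Big).$$

If $K$ is even and $f$ is bounded, and continuous and positive near the support of $q$, then

$$G_h(f)=\Lambda_hf-\tfrac12s_f(h)(1+o(1)),$$

where

$$\Lambda_hf=\int q\,T_hf=\int f\,T_hq,\qquad s_f(h)=\int (T_hf)^2\frac qf .$$

The linear term rewards a bandwidth for moving mass to where $q$ is large. For a kernel of order $k$ it is typically of size $h^k$, which accounts for (1.1).

With a superkernel, this term would vanish for small $h$ if $q$ had a compactly supported Fourier transform. But $q$ must itself have compact support. The extent to which these demands can be reconciled is the subject of the Denjoy–Carleman theorem.

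## 3. THE SELECTOR

For definiteness the interval of interest is $[-1,1]$. A *kernel* is an even, locally absolutely continuous function with

$$\int K=1,\qquad |K(u)|+|K'(u)|\le C(1+|u|)^{-2}\quad\text{a.e.} \tag{3.1}$$

This includes the Gaussian, Epanechnikov and Cauchy kernels, the trapezoidal superkernel, and the kernels of Marron (c. 1982). Since $\int|K(u)|\min(1,h^2u^2)du=O(h)$, symmetry gives

$$\|T_h\psi\|_\infty\le Ch(\|\psi\|_\infty+\|\psi''\|_\infty). \tag{3.2}$$

A *pair* $(K,q)$ consists of a kernel and a measurable $q$ which vanishes outside $[-2,2]$, with $0\le q\le1$ and $\int q>0$. Neither depends on $n$. Let $\mathcal D$ be the set of bounded densities that are continuous and positive on $[-3,3]$.

Let $Y_1,\dots,Y_n$ be a second, independent sample from $f$. Given the data, put each index $j$ in a set $A$ independently with probability $q(Y_j)$. The selector $\hat h$ is any measurable maximizer of

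$$\prod_{j\in A}\max\{\hat f_h(Y_j),0\}\quad\text{over}\quad H_n=\big[(\log n)^2/n,\ 1/N_n\big], \tag{3.3}$$

with $N_n$ defined in section 4. Errors are measured by

$$\mathrm{ISE}(h)=\int(\hat f_h-f)^2\frac qf,\qquad \mathrm{MISE}(h)=E\,\mathrm{ISE}(h),\qquad J_n(h)=\int_{-1}^1(\hat f_h-f)^2 .$$

## 4. A SCALE OF SMOOTHNESS

A *scale* is a nondecreasing sequence $L=(L_j)_{j\ge1}$ with $L_j\ge j$ and $L_{2j}\le CL_j$. This is the regularity referred to in the abstract. It implies that, for some $\kappa$,

$$L_i\le C(i/j)^\kappa L_j\qquad(i\ge j). \tag{4.1}$$

Put $N_n=L_{\lceil\log n\rceil}$. Then $\log n\le N_n\le C(\log n)^\kappa$, and $\sum1/L_j$ converges if and only if $\sum 1/(nN_n)$ does.

Let $\mathcal F(L,R)$ consist of the densities with $f\le R$ everywhere and

$$f\ge 1/R,\qquad |f^{(j)}|\le(RL_j)^j\quad(j\ge1)\qquad\text{on }[-3,3].$$

The scale $L_j=j$ describes analytic densities, and $L_j=j^b$ with $b>1$ describes Gevrey densities.

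The Denjoy–Carleman theorem (Hörmander 1983, theorem 1.3.8) states that the class of functions on an interval satisfying such derivative bounds for some $R$ is quasi-analytic if and only if $\sum1/L_j=\infty$. Quasi-analytic means that each member is determined by its Taylor series at one point.

The following benchmark comes from standard arguments; compare Ibragimov (2001) for analytic functions.

**Proposition:** For every scale and all large $R$, the minimax squared $L^2[-1,1]$ risk over $\mathcal F(L,R)$ is of exact order $N_n/n$.

It is convenient to write

$$\nu(t)=\#\{j:L_j\le t\},\qquad \omega(h)=e^{-\nu(1/h)}.$$

The function $\omega$ is nondecreasing, and by (4.1) it is $O(h^a)$ for every $a$ as $h\to0$. Also $\omega(1/N_n)\le1/n$. Conversely, for small $h$,

$$n=\lfloor 1/\omega(h)\rfloor\quad\text{implies}\quad h\le 1/N_n\ \text{ and }\ \omega(h)\ge1/(2n). \tag{4.2}$$

## 5. OPTIMALITY AND IMPOSSIBILITY THEOREMS

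**Theorem 1:** Let $L$ be a scale with $\sum1/L_j<\infty$. There is a pair $(K,q)$, with $q$ infinitely differentiable and equal to 1 on $[-1,1]$, for which the following hold.

(a) For every $f\in\mathcal D$, almost surely

$$\frac{\mathrm{ISE}(\hat h)}{\min_{H_n}\mathrm{ISE}}\to1,\qquad \frac{\mathrm{ISE}(\hat h)}{\min_{H_n}\mathrm{MISE}}\to1. \tag{5.1}$$

(b) For every scale $L'\ge L$ and every $R$,

$$\sup_{f\in\mathcal F(L',R)}EJ_n(\hat h)=O(L'_{\lceil\log n\rceil}/n).$$

(c) If the upper endpoint of $H_n$ is raised to any sequence tending to 0, then (5.1) still holds for each $f\in\mathcal D$ with $\liminf_{h\to0}s_f(h)/\omega(h)>0$.

Part (a) places no upper limit on the smoothness of $f$, and part (c) is the direct replacement for (1.1). When the series diverges, the method breaks down badly.

**Theorem 2:** Let $L$ be a scale with $\sum1/L_j=\infty$. For every pair and every $\epsilon>0$, there are a positive density $f$, with bounded derivatives of all orders, and a subsequence of sample sizes along which

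$$\mathrm{ISE}(\hat h)\ge n^{-\epsilon}\ \text{ eventually, almost surely,}\qquad\text{while}\qquad \min_{H_n}\mathrm{MISE}=O(n^{-2/3}).$$

The last theorem applies to all bandwidth selectors at once.

**Theorem 3:** Let $L$ be a scale with $\sum1/L_j=\infty$. For every kernel there are a bounded positive density $f$, which extends to an entire function, and a subsequence along which

$$\frac n{N_n}\,\inf_{h>0}J_n(h)\to\infty\quad\text{almost surely}.$$

This density lies in $\mathcal F(L,R)$ for all large $R$. The theorems, the proposition and Fatou's lemma therefore give the following.

**Corollary:** For a scale $L$, these statements are equivalent.

1. The class defined by $L$ is not quasi-analytic.
2. Some pair satisfies (5.1) for all $f\in\mathcal D$.
3. For some pair, $\hat f_{\hat h}$ attains the minimax rate over $\mathcal F(L,R)$ for all large $R$.
4. Some kernel attains that rate for all large $R$, with a bandwidth allowed to depend on both the data and $f$.

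## 6. REMARKS

**Remark 6.1:** Take $L_j=j\log^a(j+2)$ with $a\ge0$. A kernel estimator can then have rate $\log n\,(\log\log n)^a/n$ for all densities in $\mathcal D$ that are analytic on $[-3,3]$ if and only if $a>1$. For such $a$, the estimator of theorem 1 attains this rate and is also rate optimal over every Gevrey class.

**Remark 6.2:** In theorem 1, $K$ is the Fourier transform of $q$, up to a constant. A single tail integral of $K$ then controls both the term $\Lambda_h$ and the bias due to distant parts of $f$. This explains why the same series governs the selector and the estimator.

**Remark 6.3:** Multiplying (3.3) by $\exp(-n\int q\hat f_h)$, in the manner of Marron (1985), removes the term $\rho$ from (8.3) below. Then (5.1) holds for every pair whenever $L_j/j\to\infty$. Theorem 2 is thus a statement about the uncorrected likelihood. By theorem 3, however, the correction cannot make a fixed kernel minimax over any further class $\mathcal F(L,R)$ with $R$ large.

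**Remark 6.4:** The negative results concern subsequences. Condition (3.1) excludes the sinc and uniform kernels. Theorems 1 and 2 are proved only for split-sample cross-validation.

## 7. THREE LEMMAS

Write $\tilde\psi(\xi)=\int e^{-i\xi x}\psi(x)dx$. The letters $c,C$ denote positive constants that may change from line to line. "With high probability" means with probability $1-O(n^{-2})$, so that the Borel–Cantelli lemma applies.

In lemmas 1 and 2, $f\in\mathcal D$, and the bounds are uniform over each $\mathcal F(L,R)$. Approximations like lemma 1 go back to Marron and Härdle (1986). Here they are needed for bandwidths as large as $o(1/\log n)$.

**Lemma 1:** Let $w$ be $q/f$ or the indicator of $[-1,1]$, let $\|\cdot\|_w$ be the $L^2(w)$ norm, and let $M(h)=E\|\hat f_h-f\|_w^2$. For $h\le c$,

$$\frac c{nh}\le M(h)-\|T_hf\|_w^2\le\frac C{nh}. \tag{7.1}$$

On deterministic subintervals of $[n^{-6},c]$ where $nM(h)/\log n\to\infty$ uniformly, with high probability $\|\hat f_h-f\|_w^2=(1+o(1))M(h)$ uniformly.

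*Proof.* The usual variance formula gives (7.1). Let $V_i=n^{-1}(K_h(\cdot-X_i)-K_h*f)$ and $Z=\|\sum V_i\|_w$. Talagrand's inequality, in the form of Klein and Rio (2005, theorems 1.1 and 1.2), states that if $\|V_i\|_w\le b$, then

$$P(|Z-EZ|\ge t)\le2\exp\Big(-\frac{t^2}{2v+3bt}\Big),\qquad v=2bEZ+n\sup_{\|\psi\|_w\le1}E\langle V_1,\psi\rangle_w^2 .$$

Here $b=C/(n\sqrt h)$ and $EZ\le C/\sqrt{nh}$. The last term of $v$ is at most $C/n$ by Young's inequality. Put

$$d^2=\frac{\log n}n+\frac{n^{-1/3}}{nh}.$$

Integrating the tail bound gives $\operatorname{var}Z\le Cd^2$. Hence $|Z-(EZ^2)^{1/2}|\le Cd$ outside an event of probability $O(n^{-16})$. With the same exceptional probability, Bernstein's inequality gives $|\langle\sum V_i,T_hf\rangle_w|\le Cd\|T_hf\|_w$. Expanding the square,

$$\big|\,\|\hat f_h-f\|_w^2-M(h)\big|\le C(d\sqrt{M(h)}+d^2)=o(M(h)).$$

Finally, (3.1) implies

$$|\partial_hK_h(x)|+|\partial_xK_h(x)|\le Ch^{-2}, \tag{7.2}$$

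so a union bound over a grid of mesh $n^{-14}$ gives uniformity. ∎

Put $\Delta_h=(\hat f_h-f)/f$. When $\Delta_h>-1$ on $[-2,2]$ for all $h\in H_n$, the selector maximizes

$$\ell_n(h)=\frac1n\sum_{j\in A}\log(1+\Delta_h(Y_j)).$$

**Lemma 2:** Let $\bar h_n\to0$. With high probability, uniformly for $(\log n)^2/n\le h\le\bar h_n$,

$$\sup_{[-2,2]}|\hat f_h-K_h*f|\le C\sqrt{\frac{\log n}{nh}},\qquad \sup_{[-2,2]}|\Delta_h|=o(1), \tag{7.3}$$

$$\ell_n(h)=\int qf\log(1+\Delta_h)+O\Big(\sqrt{\frac{\mathrm{ISE}(h)\log n}n}+\frac{\log n}n\Big). \tag{7.4}$$

*Proof.* The variables $K_h(x-X_i)$ have size and variance at most $C/h$. Bernstein's inequality on a grid of polynomial size, together with (7.2), gives the first bound. The second follows because $T_hf\to0$ uniformly on $[-2,2]$.

Now condition on values of the $X_i$ satisfying (7.3). The variables $1_{\{j\in A\}}\log(1+\Delta_h(Y_j))$ are independent and bounded by 1. Their mean is the integral in (7.4), and their variance is at most $C\,\mathrm{ISE}(h)$. Apply Bernstein's inequality on a grid once more. ∎

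**Lemma 3:** Suppose $\sum1/L_j=\infty$ and $|\psi(t)|\le Ce^{-\eta\nu(\eta|t|)}$ for some $\eta>0$. Then $\psi$ has moments of all orders. If all derivatives of $\tilde\psi$ of positive order vanish at one point, then $\psi=0$ a.e.

*Proof.* For $k\ge1$, splitting the line according to the value of $\nu(\eta|t|)$ gives

$$\int|t|^k|\psi(t)|\,dt\le C\sum_{j\ge0}(L_{j+1}/\eta)^{k+1}e^{-\eta j}.$$

By (4.1), $L_{j+1}\le CL_k(1+j/k)^\kappa$ and $L_k\le C^k$. Also $(1+j/k)^{2\kappa k}\le C^ke^{\eta j/2}$. Therefore $|\tilde\psi^{(k)}|\le(CL_k)^k$. By the Denjoy–Carleman theorem $\tilde\psi$ is constant, and by the Riemann–Lebesgue lemma it is zero. ∎

## 8. PROOFS OF THE PROPOSITION AND THEOREM 1

The cutoff functions in this section are the classical convolutions of uniform laws (Hörmander 1983, sections 1.3 and 1.4).

*Upper bound in the proposition.* Let $m=\lceil\log n\rceil$. Convolve the indicator of $[-11/4,11/4]$ with $m$ uniform laws on $[-1/(4m),1/(4m)]$, and call the result $\chi$. It equals 1 on $[-5/2,5/2]$ and vanishes outside $[-3,3]$. Also $|\chi^{(j)}|\le(4m)^j$ for $j\le m$.

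For $f\in\mathcal F(L,R)$, Leibniz's rule gives $|(\chi f)^{(m)}|\le RS^m$, where $S=(R+4)N_n$. Thus $|\widetilde{\chi f}(\xi)|\le6R(S/|\xi|)^m$. If $\tilde K=1$ on $[-1,1]$ and $h^*=1/(eS)$, Fourier inversion yields

$$\|T_{h^*}(\chi f)\|_\infty\le C\int_{eS}^\infty(S/\xi)^m\,d\xi\le CN_n/n. \tag{8.1}$$

The estimator $n^{-1}\sum\chi(X_i)K_{h^*}(x-X_i)$ has bias at most (8.1) on $[-1,1]$, and variance $O(N_n/n)$.

*Lower bound.* Consider the densities

$$\frac16\Big(1+n^{-1/2}\sum_{1\le i\le N_n}\theta_i\sin\pi ix\Big),\qquad |x|\le3,\quad\theta_i\in\{0,1\}.$$

Their $j$th derivatives are at most $n^{-1/2}N_n(\pi N_n)^j$. We have $N_n^j\le(CL_j)^je^{m/4}$. This is trivial for $j\ge m$, and for $j<m$ it follows from (4.1) and $x^\kappa\le Ce^{x/4}$. So these densities belong to $\mathcal F(L,R)$ when $R$ and $n$ are large.

Changing one $\theta_i$ gives chi-square divergence $O(1/n)$ per observation, and the sines are orthonormal on $[-1,1]$. Assouad's lemma (Tsybakov 2009, theorem 2.12) gives risk at least $cN_n/n$. ∎

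*Construction of the pair.* Assume $\sum1/L_j<\infty$. By monotonicity $L_j/j\to\infty$, so $N_n/\log n\to\infty$ and $\nu(t)=o(t)$.

Choose integers $j_i$ with $\sum_j1/L_{\max(j,j_i)}\le2^{-i-1}$, and put $a_j=\sum_{i\ge1}1/L_{\max(j,j_i)}$. Then $a_j$ is nonincreasing, $\sum a_j\le1/2$, and $a_jL_j\to\infty$. With $U_j$ independent and uniform on $[-1,1]$, define

$$q(x)=P\Big(\Big|x+\sum_j a_jU_j\Big|\le\frac32\Big),\qquad K(u)=\frac{\tilde q(u)}{2\pi}=\frac{\sin(3u/2)}{\pi u}\prod_j\frac{\sin a_ju}{a_ju}.$$

For every $m\ge1$, $|K(u)|\le|u|^{-1}(a_m|u|)^{-m}$. Hence $q$ is smooth, $K$ is a Schwartz function, and $\tilde K=q$ equals 1 on $[-1,1]$.

Let $\tau(h)=\int_{|u|>1/h}|K|$ and $\rho(h)=\|T_hq\|_\infty$. Fourier inversion gives $\rho\le\tau$. Taking $m=\nu(1/h)$, for small $h$,

$$\rho(h)\le\tau(h)\le2(a_mL_m)^{-m}\le\omega(h)^2. \tag{8.2}$$

*Parts (a) and (c).* Let $W_n=n^{-1}\sum q(X_i)-\int qf$, which does not depend on $h$. Then

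$$\int qf\Delta_h=W_n+\frac1n\sum_iT_hq(X_i).$$

Suppose that $n\,\mathrm{MISE}(h)/\log n\to\infty$ uniformly on the search range. Expanding the logarithm in (7.4) and using lemma 1 gives, uniformly and with high probability,

$$\ell_n(h)=W_n+O(\rho(h))-\tfrac12(1+o(1))\,\mathrm{MISE}(h). \tag{8.3}$$

Thus (5.1) holds provided that, uniformly on the range,

$$\rho(h)+\frac{\log n}n=o(\mathrm{MISE}(h)). \tag{8.4}$$

In (a), $\mathrm{MISE}(h)\ge cN_n/n$ and $\rho(h)\le n^{-2}$, so (8.4) holds.

In (c), (8.2) gives $\rho(h)=o(s_f(h))$. Fix $\eta>0$. If $h\le\eta/\log n$, then $\mathrm{MISE}(h)\ge c\log n/(\eta n)$. Otherwise $\mathrm{MISE}(h)\ge c\,\omega(\eta/\log n)=n^{-o(1)}$. Since $\eta$ is arbitrary, (8.4) holds again.

*Part (b).* Form $N_n'$, $\chi$ and $h^*$ from the scale $L'$. Then $h^*\in H_n$ for large $n$. On $[-2,2]$,

$$|T_{h^*}((1-\chi)f)|\le R\,\tau(2h^*)\le Rn^{-2}.$$

With (8.1) and (7.1), this gives $\mathrm{MISE}(h^*)\le CN'_n/n$. The proof of (a) is uniform over the class, so with high probability

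$$J_n(\hat h)\le R\cdot\mathrm{ISE}(\hat h)\le CN_n'/n.$$

Since $J_n(\hat h)\le Cn$ always, the exceptional event contributes $O(1/n)$ to the expectation. ∎

## 9. PROOF OF THEOREM 2

Fix $0<\delta<\min(\epsilon/2,1/3)$. Call a function *admissible* if it is positive, integrable and bounded, with bounded derivatives of all orders. The main task is to find an admissible $f$ with

$$\limsup_{h\to0}G_h(f)/\omega(h)^\delta=\infty. \tag{9.1}$$

Since $G_h(af)=aG_h(f)$ for $a>0$, normalization can be left to the end.

Suppose there is no such $f$. Step 1 shows that the kernel must then reproduce low frequencies very accurately, and step 2 derives a contradiction at high frequencies. Both use the bound

$$G_h(f)\ge\Lambda_hf-s_f(h), \tag{9.2}$$

which is valid when $|T_hf|\le f/2$ on $[-2,2]$.

*Step 1.* Choose $r>0$ so that $\tilde q$ has no zero in $[-2r,2r]$. Let $B$ be the Banach space of real continuous $\psi$ with

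$$\|\psi\|=\sup_x(1+x^2)|\psi(x)|<\infty,\qquad \operatorname{supp}\tilde\psi\subset[-r,r].$$

Convolution with a real Schwartz function is bounded on $B$, and hence so is differentiation. Translations by at most 2 are uniformly bounded. The space contains

$$g(x)=\frac{\sin^2(rx/2)}{x^2}+\frac{\cos^2(rx/2)}{(x-\pi/r)^2}\asymp\frac1{1+x^2}.$$

The operator $Q\psi(x)=\int q(y)\psi(x+y)dy$ is invertible on $B$. Its inverse is convolution with a real Schwartz function $\Phi$, with $\int\Phi=1/\int q$. Note that $\Lambda_h\psi=T_h(Q\psi)(0)$.

For $0<h\le1$, define

$$\beta(h)=\sup_{\|\psi\|\le1}|T_h\psi(0)|,\qquad \gamma(h)=\sup_{t\le h}\sqrt{h/t}\,\beta(t),\qquad D(h)=\gamma(h)^2+h\,\omega(h)^{\delta/2}.$$

By (3.2), $\beta(h)\le\gamma(h)=O(h)$. Moreover $D(h)/h$ is nondecreasing, and $\omega(h)^\delta\le CD(h)$.

A positive $f\in B$ is admissible and has $s_f(h)\le C_f\beta(h)^2$. Our supposition and (9.2) therefore give

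$$\Lambda_hf\le C_fD(h)\qquad\text{for every positive }f\in B. \tag{9.3}$$

This holds first for small $h$, and then for all $h\le1$ after $C_f$ is increased.

A matching lower bound comes from dilation. Put $F=Qg\asymp(1+x^2)^{-1}$ and $F_S(x)=F(x/S)$ for $S\ge1$. Then $F_S\in B$. Since $F'\in B$,

$$|F_S(x-y)-F_S(x)|\le CS^{-1}|y|(1+y^2)F_S(x).$$

Hence $Q^{-1}F_S=(\int\Phi+O(1/S))F_S\ge cg$ for all large $S$, with $c$ independent of $S$. Fix $a=2/c$ and such an $S\ge2a$. Then $aQ^{-1}F_S-g$ is positive.

Let $\lambda(h)=\Lambda_hg=T_hF(0)$, so that $T_hF_S(0)=\lambda(h/S)$. Applying (9.3) to $aQ^{-1}F_S-g$ gives

$$-\lambda(h)\le CD(h)-a\lambda(h/S).$$

Iterate this inequality. The remainder $a^i\lambda(h/S^i)$ tends to zero because $\lambda(h)=O(h)$. Therefore

$$-\lambda(h)\le C\sum_{i\ge0}a^iD(h/S^i)\le2CD(h).$$

For any $\psi\in B$, both functions $bg\pm\psi$ are positive when $b$ is large. So (9.3) and the last display give $|\Lambda_h\psi|\le C_\psi D(h)$.

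By the uniform boundedness principle and the invertibility of $Q$, $\beta(h)\le CD(h)$. Monotonicity of $D(h)/h$ then gives $\gamma(h)\le CD(h)$. Since $\gamma(h)\to0$, the term $\gamma(h)^2$ can be absorbed, leaving

$$\beta(h)\le C\omega(h)^{\delta/2}\quad\text{for small }h. \tag{9.4}$$

*Step 2.* Let $f$ be continuous, with $g/2\le f\le3g/2$ and $\operatorname{supp}\tilde f\subset[-\Omega r,\Omega r]$ for some $\Omega\ge1$. Fix $t_0>0$ with $\tilde K(t_0)\ne1$. For large $\xi$, put

$$h=t_0/\xi,\qquad p=\omega(\Omega h)^{\delta/14}.$$

Applying (9.4) to the functions $y\mapsto f(x+y/\Omega)$, $|x|\le2$, gives

$$\sup_{[-2,2]}|T_hf|\le C_f\,p^7.$$

There are arbitrarily large $\xi$ with $|\tilde q(\xi)|\ge p$. Otherwise lemma 3 would apply to $\tilde q$, whose transform vanishes outside $[-2,2]$, and would force $q=0$ a.e. For such $\xi$, let

$$\psi(x)=p^5g(p^2x)\cos(\xi x+\theta).$$

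This function has a compactly supported transform, and $|\psi|\le Cpg$. Each of its derivatives tends uniformly to zero as $\xi\to\infty$, because $p$ decreases faster than any power of $1/\xi$.

By (3.1), $\int|K(u)|\min\{1,p^2(2+|u|)\}du=o(p)$. So, uniformly on $[-2,2]$,

$$T_h\psi(x)=p^5g(0)(\tilde K(t_0)-1)\cos(\xi x+\theta)+o(p^6).$$

A suitable phase $\theta$ makes $\Lambda_h\psi\ge cp^6$. By (9.2),

$$G_h(f+\psi)\ge cp^6-O(p^7)-O(p^{10}),\qquad\text{whereas}\qquad\omega(h)^\delta\le p^{14}.$$

Start from $f_0=g$ and repeat this construction. At stage $k$, choose $h_k<1/k$ and $f_k=f_{k-1}+\psi_k$ with

$$G_{h_k}(f_k)>k\,\omega(h_k)^\delta.$$

Require that $|\psi_k|\le2^{-k-1}g$ and that the first $k$ derivatives of $\psi_k$ are bounded by $2^{-k}$. Require also that $\psi_k$ is small enough to preserve the earlier strict inequalities with $f_k$ in place of $f_1,\dots,f_{k-1}$. This is possible because, for fixed $h$, $G_h$ is continuous in the uniform norm.

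The limit of the $f_k$ is admissible and satisfies (9.1). This contradicts the supposition, so a density satisfying (9.1) exists.

*Step 3.* For that density, take $h_k\to0$ with $G_{h_k}(f)\ge\omega(h_k)^\delta$, such that $n=n_k=\lfloor1/\omega(h_k)\rfloor$ is strictly increasing. By (4.2), $h_k\le1/N_n$ and $G_{h_k}(f)\ge cn^{-\delta}$.

Since $G_h(f)\le\Lambda_hf=O(h)$, also $h_k\ge cn^{-\delta}$. Thus both $h_k$ and $n^{-1/3}$ belong to $H_n$ for large $k$. By (3.2) and (7.1), $\mathrm{MISE}(n^{-1/3})=O(n^{-2/3})$.

By lemma 2 and $\delta<1/3$, with high probability

$$\ell_n(\hat h)\ge\ell_n(h_k)\ge G_{h_k}(f)-C\sqrt{n^{\delta-1}\log n}\ge cn^{-\delta}.$$

On the other hand, (7.4), the bound $\log(1+x)\le x$ and the Schwarz inequality give

$$\ell_n(\hat h)\le C\sqrt{\mathrm{ISE}(\hat h)}+C\frac{\log n}{n}.$$

Hence $\mathrm{ISE}(\hat h)\ge cn^{-2\delta}\ge n^{-\epsilon}$ for large $k$. ∎

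## 10. PROOF OF THEOREM 3

In this section $\|\cdot\|$ is the $L^2[-1,1]$ norm, and $\varphi$ is the standard normal density.

*Reduction to the bias.* It suffices to find a bounded positive entire density $f$, and an increasing sequence $n=n_k$ with $k=n^{o(1)}$, such that for large $k$

$$\|T_hf\|\ge n^{-2/5}\qquad\text{for every }h\ge\frac1{kN_n}. \tag{10.1}$$

Indeed, the following bounds then hold with high probability.

For $h\ge1/(kN_n)$, integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality give

$$|\hat f_h-K_h*f|\le \frac{\int|K'|}{h}\sqrt{\frac{\log n}{n}}\le n^{-1/2+o(1)}.$$

So $J_n(h)\ge n^{-4/5}/4$.

For $n^{-6}\le h\le1/(kN_n)$, lemma 1 applies because $N_n\ge\log n$. It gives $J_n(h)\ge ckN_n/n$.

For $h<n^{-6}$, use the facts that all spacings exceed $n^{-4}$ and that some $X_i$ lies in $[-1/2,1/2]$. Fix $b$ with $\int_{-b}^bK^2>0$. On $|x-X_i|\le bh$, the $i$th summand of $\hat f_h$ has $L^2$ norm $cn^{-1}h^{-1/2}$. By (3.1), the other summands and $f$ contribute $O(n^{-4}h^{-1/2}+h^{1/2})$. So $J_n(h)\ge cn^4$.

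These three bounds give the theorem. The proof of (10.1) has two cases.

*Case 1: $|K(u)|\le Ce^{-\eta\nu(\eta|u|)}$ for some $\eta>0$ and $C$.*

By lemma 3, $K$ has a nonzero moment of positive order. Let $i$ be the least such order. Taylor's theorem gives $\|T_h\varphi\|\ge ch^i$ for small $h$.

For every $h>0$, the function $T_h\varphi$ is entire and has a nonzero Fourier transform, so $\|T_h\varphi\|>0$. This norm is continuous in $h$ and tends to $\|\varphi\|$ as $h\to\infty$. Hence $\|T_h\varphi\|\ge c\min(h,1)^i$, and (10.1) holds with $f=\varphi$ and $n_k=2^k$.

*Case 2: there is no such bound.*

Here the tails of $K$ carry distant features of $f$ into $[-1,1]$. A particular bandwidth might cancel this contribution at one point. The features will be chosen so that no bandwidth cancels it at two points simultaneously.

For each $k$ there are arbitrarily large $u_k$ with $|K(u_k)|>\exp(-k^{-2}\nu(u_k/k^2))$. Put $n=n_k=\lfloor e^{\nu(u_k/k^2)}\rfloor$, and arrange that $n_1\ge2$ and $n_{k+1}\ge n_k^{100}$. By (4.2) and (3.1),

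$$|K(u_k)|\ge n^{-o(1)},\qquad k^2N_n\le u_k\le n^{o(1)}.$$

Let $h_0=4\|K\|_\infty/\varphi(1)$ and $\alpha=1/h_0$. Along the progression $u_k,u_k+2\alpha,\dots$, the value of $K^2$ falls below $K(u_k)^2/2$ within $n^{o(1)}$ steps. By telescoping, there is a $v$ with $u_k\le v\le n^{o(1)}$ and

$$d=K(v-\alpha)^2-K(v+\alpha)^2\ge n^{-o(1)}.$$

Put $\sigma=d/(kN_n)^2$ and $\varphi_\sigma(x)=\varphi(x/\sigma)/\sigma$. For coefficients $U_y\in[0,1]$, define

$$\psi_k(x)=n^{-1/100}\sum_{y\in\sigma\mathbb Z,\ k/2\le|y|\le2h_0v}U_y\,\varphi_\sigma(x-y).$$

The sum has $n^{o(1)}$ terms, and $1/\sigma=n^{o(1)}$. For complex $|z|\le k/6$ we have $\operatorname{Re}((z-y)^2)>0$, so $|\varphi_\sigma(z-y)|\le1/\sigma$. Hence, for $k\ge k_0$, the integral of $\psi_k$, its supremum on the line, and its maximum modulus on that disc are all at most $n^{-1/200}$.

It follows that

$$f=\varphi+\sum_{k\ge k_0}\psi_k$$

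is entire, and is positive and bounded on the line, whatever the coefficients. Take $k_0$ large enough that $\int f\le2$ and, by Cauchy's estimate, $|f'|\le C$ on $[-1,1]$. The same bounds hold for the partial sums $f_k$.

For $h\ge h_0$ we have $|K_h*f|\le\varphi(1)/2$, so $\|T_hf\|\ge c$. It remains to treat $h\in I_k=[1/(kN_n),h_0]$. By (7.2), both $T_hf_k(x)$ and $T_hf(x)$ are Lipschitz in $(x,h)\in[-1,1]\times I_k$, with constant $n^{o(1)}$.

Suppose $f_{k-1}$ has been fixed, and take the coefficients of $\psi_k$ independent and uniform on $[0,1]$. Fix $h\in I_k$. Since $k\le hv\le h_0v$, some center $y$ is within $\sigma$ of $hv$, and $-y$ is also a center. Given the other coefficients, the vector

$$Z(h)=\big(T_hf_k(\alpha h),\ T_hf_k(-\alpha h)\big)$$

is an affine function of $(U_y,U_{-y})$. By (7.2), and because $\varphi_\sigma(x\pm y)=O(\sigma)$ for $|x|\le1$, its matrix is

$$\frac{n^{-1/100}}h\left[\begin{pmatrix}K(v-\alpha)&K(v+\alpha)\\K(v+\alpha)&K(v-\alpha)\end{pmatrix}+O(\sigma/h)\right].$$

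Now $\sigma/h\le d/(kN_n)=o(d)$, so the determinant is at least $n^{-1/50-o(1)}$. Writing $|\cdot|$ for the maximum norm,

$$P(|Z(h)|\le3n^{-1/4})\le n^{-1/2+1/50+o(1)}.$$

A grid of $n^{1/4+o(1)}$ bandwidths approximates $Z$ throughout $I_k$ to within $n^{-1/4}$. The union bound over this grid tends to zero. So, for $k_0$ large, the coefficients can be fixed in such a way that $|Z(h)|\ge2n^{-1/4}$ for every $h\in I_k$. Do this successively for $k=k_0,k_0+1,\dots$.

The terms after the $k$th have total uniform norm $O(n^{-1/2})$. Hence, for every $h\in I_k$, $|T_hf|\ge n^{-1/4}$ at some point of $[-1,1]$. By the Lipschitz bound, $|T_hf|\ge n^{-1/4}/2$ on a subinterval of length $n^{-1/4-o(1)}$. Therefore $\|T_hf\|\ge n^{-3/8-o(1)}$.

Dividing $f$ by its integral, which lies in $[1,2]$, gives (10.1). ∎
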